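# On the Convergence Time of Colorful Bin Packing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider colorful bin packing games, where selfish items share the cost of their bins and may not lie next to an item of their own color. Bilò, Cellinese, Melideo and Monaco proved that these games converge to a Nash equilibrium under valid improving deviations, that is, when items move only to bins satisfying the color constraint. We determine how long this takes for $n$ items under the worst order of moves. Under the egalitarian cost function, the answer is $e^{\pi\sqrt{n/15}}$ up to polynomial factors, whereas it is $\Theta(n^{3/2})$ without colors. The upper bound holds for all sizes and any number of colors, and the lower bound needs only two colors and uniform sizes. Both come from a family of integer partitions counted by a fifth order mock theta function. Under the proportional cost function with positive sizes, the answer is $e^{n\ln n-\Theta(n\ln\ln n)}$, again already for two colors. We finally show that valid best responses converge in $O(n^3)$ steps for uniform sizes, while for arbitrary sizes they can take $\Omega(2^{\sqrt n/2})$ steps under the egalitarian cost function and $\Omega(2^{n/6})$ steps under the proportional one.

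## I. Introduction

In a bin packing game [2], every item belongs to a selfish player, and the unit cost of a bin is divided among its items, either equally (the *egalitarian* cost function) or in proportion to their sizes (the *proportional* cost function). Improving deviations always lead to a Nash equilibrium. Under the egalitarian cost function they do so within $O(n^{3/2})$ steps, whatever the order in which the $n$ players move [6].

Bilò, Cellinese, Melideo and Monaco [3] introduced *colorful* bin packing games. Here the items of a bin form a stack, and an item adjacent to another of the same color is *misplaced* and pays an infinite cost. They showed that improving deviations may now cycle. They also showed that convergence is restored if deviations are *valid*, meaning that nobody enters a bin containing a misplaced item.

In this paper we ask how far this convergence theorem can be strengthened. The potential function used in [3] for the egalitarian cost function bounds the number of steps by $n^n$. One may hope for a polynomial bound, at least for two colors and uniform sizes. We show that there is none, and we find the right bound up to polynomial factors.

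**Our Contribution.** Let $T_{\rm eg}(n)$ be the maximum length of a sequence of valid improving deviations under the egalitarian cost function, over all games with $n$ players and all initial profiles. Our main result (Theorems III.1 and IV.1, Corollary IV.5) is
$$\Omega\big(n^{-1/4}\big)\,e^{\pi\sqrt{n/15}}\;\le\; T_{\rm eg}(n)\;\le\; O\big(n^{3/2}\big)\,e^{\pi\sqrt{n/15}}.$$
The lower bound uses black and white items of size $1/n$, initially in separate bins.

The reason for the slowdown is that an item moving to a more crowded bin may leave two items of equal color in contact. One of them then gladly moves to an empty bin and can start climbing again. In this way, two bins with $h$ items turn into bins with $h+1$ and $h-2$ items, which acts as the carry of a counter. The states of the counter are the integer partitions whose consecutive parts differ by 1 or 2. A potential function that counts the same partitions shows that no game is slower by more than a polynomial factor.

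If at most $\kappa$ items fit in a bin, the same arguments give the bound $O(n\varphi^\kappa/\kappa)$, where $\varphi$ is the golden ratio. This is tight for $\kappa\ge2$ and $n\ge4\kappa^2$ (Theorem IV.6).

We then consider the analogous quantity $T_{\rm pr}(n)$ for the proportional cost function and positive sizes. We prove that $\ln T_{\rm pr}(n)=n\ln n-\Theta(n\ln\ln n)$ (Theorems III.4 and V.1). The lower bound again uses two colors.

Finally, we study what happens when every mover selects a best bin. With uniform sizes, $O(n^3)$ valid steps suffice (Theorem IV.7). With arbitrary sizes and two colors, valid best responses can take $\Omega(2^{\sqrt n/2})$ steps under the egalitarian cost function and $\Omega(2^{n/6})$ steps under the proportional one (Theorem V.4).

All our lower bounds concern a worst-case order of moves. We leave open whether a well-chosen order reaches an equilibrium in polynomially many steps from every profile.

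**Related Work.** Convergence in games without colors was proved by Bilò [2] for the proportional cost function and studied further in [5], [11]. The sum of the squared loads gives a bound polynomial in $n$ and $U$ when all sizes are multiples of $1/U$ [5]. Our main lower bound has $U=n$, so this guarantee also fails with colors. For the egalitarian cost function, Ma et al. [10] proved a bound of $O(n^2)$, and Dósa and Epstein [5], [6] found the exact worst case, which is $\Theta(n^{3/2})$. Their result is the closest to ours.

Describing deviations as chains of integer partitions is a known method. Ducoffe, Mazauric and Chaintreau [7] applied it to a group formation game. For deviations by four players, they obtained a lower bound of $n^{\Omega(\log n)}$ through recursive cascades, and an upper bound equal to the number of all partitions of $n$. Our counter is modeled on Fibonacci numeration. Its states are classical objects, counted by Ramanujan's function $\psi_1$ [1], [12]. We claim no novelty for their enumeration, which we derive by the standard device of making the parts' differences independent random variables (compare [9]).

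To our knowledge, no superpolynomial lower bound was known for valid deviations in colorful games under the egalitarian cost function, and no matching bounds were known under either cost function.

## II. Model and Preliminaries

We use the model of [3]. There are $n$ items and $n$ bins of unit capacity. Each item has a size in $[0,1]$ and one of $m\ge2$ colors, and we identify it with its player. A game is *black and white* if $m=2$, and has *uniform sizes* if all sizes are equal. We denote by $\kappa$ the largest number of items that fit together in a bin, and assume $\kappa\ge2$.

A *profile* arranges the items in stacks, one for each bin, respecting the capacities. We write $|B|$ for the number of items in bin $B$ and $\ell(B)$ for their total size. A bin is *open* if it is nonempty. An item is *misplaced* if a neighbor in its stack has the same color, and a bin is *feasible* if it has no misplaced item. An item is *free* if it is alone in its bin.

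A misplaced item pays $\infty$. Any other item of size $s$ in bin $B$ pays $1/|B|$ under the egalitarian cost function and $s/\ell(B)$ under the proportional one. For the latter we assume positive sizes. The two functions agree for uniform sizes.

A *deviation* removes an item from any position of its stack and puts it on top of another bin in which it fits. It is *improving* if the cost of the item strictly decreases. An improving deviation is *valid* if its destination is feasible before the move. A *valid sequence* is a sequence of valid improving deviations. Two kinds of valid deviation will be used throughout:

- A misplaced item can move to an empty bin. One exists, because its own bin holds at least two items.
- A free item can move to any other open feasible bin that has room for it and a top item of another color.

A *best response* is an improving deviation of minimum cost among all deviations of the moving item. A *best valid response* has minimum cost among its valid improving deviations. Every best response that is valid is a best valid response.

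A *partition* is a possibly empty sequence of integers $\lambda_1\ge\dots\ge\lambda_k\ge1$, extended by zeros. Its *sum* is $|\lambda|=\sum_i\lambda_i$ and its *top* is $\lambda_1$. We use two operations on partitions:

- A *raise* adds 1 to a part, or creates a new part equal to 1.
- A *carry* replaces two parts $a\ge b\ge1$ by $a+1$ and $\max\{b-2,0\}$. It is *tight* if $a=b$.

A partition with $k$ parts is a *ladder* if $\lambda_i-\lambda_{i+1}\in\{1,2\}$ for $1\le i\le k$. Let $f_h$ be the number of ladders with top $h$. Then $f_0=f_1=1$ and $f_h=f_{h-1}+f_{h-2}$, so that $\varphi^{h-1}\le f_h\le\varphi^h$, where $\varphi=(1+\sqrt5)/2$.

A ladder with differences $d_i=\lambda_i-\lambda_{i+1}$ has sum $\sum_i i\,d_i$. Hence the generating function of ladders is
$$\sum_{k\ge0}\ \prod_{i=1}^k\,(q^i+q^{2i}),$$
which is the mock theta function $\psi_1(q)$. Let $L(z)$ be the number of ladders of sum at most $z$, including the empty one.

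**Lemma II.1.** *We have $\Omega(z^{-1/4})\,e^{\pi\sqrt{z/15}}\le L(z)\le O(z^{1/2})\,e^{\pi\sqrt{z/15}}$.*

*Proof.* Set $\beta=\pi/\sqrt{60z}$, $q=e^{-\beta}$ and $Z_k=\prod_{i\le k}(q^i+q^{2i})$. The function $g(t)=\ln(e^{-t}+e^{-2t})$ is decreasing and vanishes at $t_0=\ln\varphi$. Thus $Z_k$ is largest for $k=K:=\lfloor t_0/\beta\rfloor$, and $\ln Z_K=I/\beta+O(1)$, where
$$I=\int_0^{t_0}g(t)\,dt={\rm Li}_2(-1/\varphi)-{\rm Li}_2(-1)-\frac{t_0^2}{2}=\frac{\pi^2}{60}.$$
Here we used the dilogarithm values ${\rm Li}_2(-1)=-\pi^2/12$ and ${\rm Li}_2(-1/\varphi)=-\pi^2/15+\frac12\ln^2\varphi$ [13]. It follows that
$$q^{-z}Z_K=\Theta\big(e^{\pi\sqrt{z/15}}\big).$$
A ladder of sum at most $z$ has at most $\sqrt{2z}$ parts. So $L(z)\le(\sqrt{2z}+1)\,q^{-z}Z_K$, which is the upper bound.

For the lower bound, draw a ladder $\lambda$ with $K$ parts with probability $q^{|\lambda|}/Z_K$. Its differences $d_i$ are independent, with $\mathbb E\,d_i=-g'(\beta i)$ and $\Pr[d_i=2]\in[\varphi^{-2},1/2]$. Integrating by parts,
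$$\mathbb E|\lambda|=-\beta^{-2}\int_0^{t_0}t\,g'(t)\,dt+O(1/\beta)=I/\beta^2+O(1/\beta)=z+O(\sqrt z).$$
The variance of $|\lambda|$ is $V=\Theta(K^3)$. The third absolute central moments of the terms $i\,d_i$ add up to $\rho=O(K^4)$. By the Berry–Esseen theorem [8, Section XVI.5], the distribution function of $|\lambda|$ is uniformly within $O(\rho/V^{3/2})=O(z^{-1/4})$ of the normal one with the same mean and variance.

For fixed $C$ and large $z$, this normal law gives the interval $(z-C\sqrt z,\,z]$ probability at least $c\,Cz^{-1/4}$, with $c>0$ an absolute constant. So, for a large enough constant $C$, the sum $|\lambda|$ lies in this interval with probability $\Omega(z^{-1/4})$. Each ladder with such a sum has probability $O(q^z/Z_K)$, and the lower bound follows. ∎

## III. Convergence Time in General Games

In this section we prove upper bounds for any number of colors and any initial profile, feasible or not.

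**Theorem III.1.** *Under the egalitarian cost function, every valid sequence has length at most $2nL(n)$. Its length is also $O(n\varphi^\kappa/\kappa)$.*

*Proof.* We translate deviations into raises and carries, and then construct a potential that both operations increase.

A *run* is a maximal block of consecutive items of one color in a stack. For a profile $\sigma$, let $\lambda(\sigma)$ be the partition formed by the numbers of runs in the open bins. Clearly $|\lambda(\sigma)|\le n$. A valid improving deviation adds one run to its destination. We distinguish two cases.

- The mover is misplaced. Its run survives, so its old bin keeps the same number of runs. The deviation is a raise.
- The mover is not misplaced. Let its old bin have $b$ runs and let the destination have $a$ items. The destination is feasible, so it has $a$ runs. The move is improving, so $a$ is at least the number of items in the old bin, which gives $a\ge b$. The old bin loses one or two runs. The deviation is a carry, possibly followed by a raise.

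For a ladder $\mu$ with $k$ parts, write $\|\mu\|=|\mu|-k$. Let $W(h,z)$ be the number of ladders $\mu$ with top less than $h$ and $\|\mu\|\le z$. We need four properties.

(i) $W$ is nondecreasing in both arguments, and $W(h,z)\ge1$ for $h\ge1$ and $z\ge0$.

(ii) $W(h,z)-W(h,z-1)$ is nondecreasing in $h$, since it counts the ladders with top less than $h$ and $\|\mu\|=z$.

(iii) $W(h,z)\le2L(z)$. Indeed, subtracting 1 from every part of $\mu$ gives a ladder of sum $\|\mu\|$, and this map is at most two-to-one.

(iv) For $h\ge2$, deleting the first part of a ladder with top $h$ gives
$$W(h+1,z)-W(h,z)=W(h,z-h+1)-W(h-2,z-h+1).$$

Define $R(b,z)=\sum_{h=1}^bW(h,z-h+1)$, with $R(b,z)=0$ for $b\le0$. The next inequality will pay for a carry.

**Lemma III.2.** *For $b,z\ge1$, we have $W(b+1,z)\ge1+R(b,z)-R(b-2,z-1)$.*

*Proof.* Both sides equal 2 for $b=1$, and 4 for $b=2$. For $b\ge3$, passing from $b-1$ to $b$ increases the right-hand side by
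$$W(b,z-b+1)-W(b-2,z-b+2).$$
By (i) and (iv), this is at most $W(b+1,z)-W(b,z)$. The claim follows by induction. ∎

For a word $h_0h_1\cdots h_{t-1}$ of positive integers, define
$$\Phi(h_0h_1\cdots h_{t-1})=\sum_{p=0}^{t-1}W(h_p,\,n-p).$$
Encode a part $b$ by the block $1,2,\dots,b$. Encode a partition by concatenating the blocks of its parts, largest first. This defines $\Phi(\lambda)$. Property (ii) gives the following fact.

**Fact 1.** *Exchanging two adjacent letters so that the larger comes first does not decrease $\Phi$.*

In particular, sorting the blocks of a word by nonincreasing length does not decrease $\Phi$. To exchange adjacent blocks of lengths $u<v$, move the letters $u+1,\dots,v$ of the second block to the left of its letters $1,\dots,u$.

**Lemma III.3.** *If $|\lambda|\le n$, then any raise or carry applied to $\lambda$ increases $\Phi$ by at least 1.*

*Proof.* To raise a part $h\ge0$, append the letter $h+1$ to the word. This adds $W(h+1,n-|\lambda|)\ge1$. If $h\ge1$, move the new letter left to the end of the first block of length $h$. It passes only smaller letters, so Fact 1 applies.

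For a carry on $a\ge b$, take the first block of length $a$ and a later block of length $b$. Let the latter start at position $p$, and set $z=n-p\ge1$. Replace it by the letter $a+1$ followed by $1,\dots,b-2$. The contribution of this piece of the word changes by
$$W(a+1,z)+R(b-2,z-1)-R(b,z),$$
which is at least 1 by (i) and Lemma III.2. The piece does not become longer, so the contributions of later letters do not decrease. Now move the letter $a+1$ left to the end of the chosen block of length $a$, and sort the blocks. By Fact 1, neither step decreases $\Phi$. ∎

Thus every valid improving deviation increases $\Phi(\lambda(\sigma))$ by at least 1. By (iii), $0\le\Phi\le2nL(n)$, which proves the first bound.

For the second, $W(h,z)\le\sum_{j<h}f_j\le\varphi^{h+1}$. So a part $b\le\kappa$ contributes at most $\varphi^{b+3}=O(b\,\varphi^\kappa/\kappa)$ to $\Phi$, and the parts add up to at most $n$. ∎

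For the proportional cost function, we combine the convergence argument of [3], in lexicographic form, with a count of states.

**Theorem III.4.** *Under the proportional cost function with positive sizes, $\ln T_{\rm pr}(n)\le n\ln n-n\ln\ln n+O(n)$.*

*Proof.* List the loads of the open feasible bins in nonincreasing order, padding with zeros. After a valid improving deviation, the destination is feasible. Its new load exceeds its old load, and also exceeds the old load of the source if the source was feasible. So the list increases lexicographically.

Consequently, the family of item sets of the open feasible bins never repeats. Such a family determines a partition of a set of $n+1$ elements, in which the remaining items form a block with one extra element, and distinct families give distinct partitions. The logarithm of the number of these partitions is $n\ln n-n\ln\ln n+O(n)$ [4]. ∎

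## IV. Convergence Time in Games with Uniform Sizes

We now show that two colors and uniform sizes suffice to match Theorem III.1. The theorems of this section hold under both cost functions.

**Theorem IV.1.** *Let $n\ge4$. In the game with $\lfloor n/2\rfloor$ black and $\lceil n/2\rceil$ white items of size $1/n$, there is a valid sequence that starts with all items free and has length at least*
$$\tfrac12L\big(\lfloor(\sqrt n-2)^2\rfloor\big)-1.$$

*Proof.* We make the game visit the ladders in lexicographic order. For later use, the lemmas allow any common item size.

A profile *represents* a partition $\lambda$ if it has, for each part $h$, a designated bin of $h$ items that alternate in color starting from a black bottom item, and all other items are free. We call these other items *spare*. A partition with $k$ parts is *admissible* if $\lambda_1\le\kappa$ and $|\lambda|+k\le n$. Representing it takes at most $(|\lambda|+k)/2$ items of each color, hence at most $\lfloor n/2\rfloor$.

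**Lemma IV.2.** *Suppose that a profile represents $\lambda$, and that an admissible partition $\mu$ arises from $\lambda$ by a raise or a tight carry. Then a valid sequence leads to a profile representing $\mu$.*

*Proof.* For a raise, a spare item of the required color exists because $\mu$ is admissible. It moves on top of the relevant bin. If the raise creates a part 1, we simply designate the bin of a spare black item.

Consider a tight carry on two bins of $h$ items. If $h=1$, declare one of the two items spare and raise the other part. If $h\ge2$, the second item from the top of one bin moves to the other bin. Its color differs from that of the top item there, and its cost falls from $1/h$ to $1/(h+1)$.

For $h=2$, the item left behind becomes spare. For $h\ge3$, the top item of the old bin is now misplaced. It moves to an empty bin and leaves an alternating stack of $h-2$ items. ∎

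Let $\alpha(p)=(p,p-2,p-4,\dots)$ be the ladder with top $p$ whose successive parts decrease by 2 for as long as they are positive. Every ladder with top $p$ is componentwise at least $\alpha(p)$, and $|\alpha(p)|\ge p^2/4$.

**Lemma IV.3.** *Any ladder $\lambda$ with top $p$ can be transformed into $\alpha(p+1)$ by raises and tight carries. Every partition on the way has top at most $p+1$, at most $p+1$ parts, and sum at most $|\lambda|+p+1$.*

*Proof.* We use induction on $p$. For $p\le1$, one raise suffices. For $p\ge2$, write $\lambda=(p,\lambda')$, where the ladder $\lambda'$ has top $p'\in\{p-2,p-1\}$. By induction we reach $(p,\alpha(p'+1))$ through partitions with top $p$, at most $p+1$ parts, and sum at most $|\lambda|+p$.

If $p'=p-2$, raising the first part gives $\alpha(p+1)$.

If $p'=p-1$, we have reached $(p,p,p-2,p-4,\dots)$. Apply tight carries at $h=p,p-2,p-4,\dots$, ending at $h=1$ or $h=2$. Each carry creates a part $h+1$ and supplies the second copy of $h-2$ for the next one. If the last carry is at $h=1$, the result is $\alpha(p+1)$. If it is at $h=2$, it remains to create a part 1.

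Carries increase neither the sum nor the number of parts, and in both cases we used at most one final raise. The bounds follow. ∎

Let $\mathcal L(z,P)$ be the set of ladders with sum at most $z$ and top at most $P$, ordered lexicographically.

**Lemma IV.4.** *If $\mu$ is the successor of $\lambda$ in $\mathcal L(z,P)$, then $\lambda$ can be transformed into $\mu$ by raises and tight carries. Every partition on the way has top at most $P$, at most $P$ parts, and sum at most $z+P$.*

*Proof.* Let $j$ be the first index at which the two ladders differ. We claim that $\mu_j=\lambda_j+1$. For $j>1$, both numbers lie in $\{\lambda_{j-1}-2,\lambda_{j-1}-1\}$. For $j=1$, if $\mu_1\ge\lambda_1+2$, then $\alpha(\lambda_1+1)$ would be a member of $\mathcal L(z,P)$ strictly between $\lambda$ and $\mu$.

Keep the first $j-1$ parts fixed and apply Lemma IV.3 to the others, turning them into $\alpha(\mu_j)$. The sum stays at most $|\lambda|+\mu_j\le z+P$. The number of parts stays at most $j-1+\mu_j\le\mu_1\le P$, and no part exceeds $\mu_1$. The result is componentwise at most $\mu$, so raises complete the transformation. ∎

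To conclude, set $z=\lfloor(\sqrt n-2)^2\rfloor$ and $P=\lfloor2\sqrt z\rfloor$. Then $\mathcal L(z,P)$ contains all $L(z)$ ladders of sum at most $z$. Since $z+2P\le(\sqrt z+2)^2\le n$ and $\kappa=n$, all partitions in Lemma IV.4 are admissible.

The initial profile represents the empty ladder. So a single valid sequence visits a profile representing each of the $L(z)$ ladders. A profile determines all parts larger than 1, and therefore represents at most two ladders. The claim follows. ∎

In this sequence, every infeasible bin is repaired by the very next deviation. Giving priority to misplaced items therefore does not help.

Combining Lemma II.1 with Theorems III.1 and IV.1, we obtain our main result.

**Corollary IV.5.** *We have*
$$\Omega\big(n^{-1/4}\big)\,e^{\pi\sqrt{n/15}}\le T_{\rm eg}(n)\le O\big(n^{3/2}\big)\,e^{\pi\sqrt{n/15}}.$$
*The same bounds hold for the class of black and white games with uniform sizes.*

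When the bins are small, the second bound of Theorem III.1 is tight up to a constant factor.

**Theorem IV.6.** *For $\kappa\ge2$ and $n\ge4\kappa^2$, there is a black and white game with $n$ items of size $1/\kappa$ that admits a valid sequence of length $\Omega(n\varphi^\kappa/\kappa)$.*

*Proof.* Divide the colors as in Theorem IV.1 and start with all items free. Traverse $\mathcal L(\kappa(\kappa+1)/2,\kappa)$, which contains every ladder with top at most $\kappa$, until reaching $\alpha(\kappa)=(\kappa,\alpha(\kappa-2))$. Then leave the full bin aside and resume the traversal from $\alpha(\kappa-2)$. Perform $r=\lfloor n/(4\kappa)\rfloor$ such rounds.

Including the full bins, the sum plus the number of parts never exceeds
$$r(\kappa+1)+\kappa(\kappa+1)/2+2\kappa\le n/2+2\kappa^2\le n.$$
So Lemma IV.2 applies throughout. Before filling a bin, each round visits all $f_{\kappa-2}+f_{\kappa-1}=f_\kappa$ ladders with top $\kappa-2$ or $\kappa-1$. It thus takes at least $f_\kappa/2\ge\varphi^{\kappa-1}/2$ deviations. ∎

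These long sequences rely on items accepting small improvements when larger ones are available. For uniform sizes this is unavoidable.

**Theorem IV.7.** *In a game with uniform sizes and any number of colors, every sequence of best valid responses has length $O(n^3)$.*

*Proof.* Call a bin *available* if it is feasible and holds fewer than $\kappa$ items. Some bin is always available, since either a bin is empty or all items are free. Let $M$ be the largest number of items in an available bin. Let $Q\le n$ be $M$ plus the number of items in full feasible bins. The latter items never move.

A valid deviation to a bin with $M$ items increases $Q$. A deviation to a smaller bin cannot start from an available bin with $M$ items, so it does not decrease $Q$. It therefore suffices to show that a stretch of deviations with constant $Q$ has length $O(n^2)$.

In such a stretch, $M$ is constant and every destination holds fewer than $M$ items. If $M=0$, the stretch is empty. Otherwise, fix an available bin with $M$ items, which remains untouched, and let $c$ be its top color. A mover of any other color would prefer this bin to its actual destination. So all movers have color $c$.

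The number of adjacent pairs of items of color $c$ then never increases, and it decreases whenever the mover is misplaced. Hence at most $n$ deviations are made by misplaced items. Each of them decreases $\sum_B|B|^2\le n^2$ by less than $2n$, while every other deviation increases this sum by at least 2. The claim follows. ∎

## V. Convergence Time in Black and White Games

We now allow arbitrary positive sizes. Under the proportional cost function, two colors already make the count of states in Theorem III.4 asymptotically tight in the exponent.

**Theorem V.1.** *Under the proportional cost function, there are black and white games with $n$ items that admit a valid sequence of length $e^{n\ln n-O(n\ln\ln n)}$, starting with all items free.*

*Proof.* Fix integers $k\ge1$ and $d\ge k(k+1)$, and set $r=k+5$. The game has the following items, listed in this order:

- $30(d+k+3)$ *tiny* items of each color, with total size less than 1;
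- *digits* of $2d$ types, $d$ black and $d$ white, where type $j\in\{1,\dots,2d\}$ has size $2^j$ and $k+2$ copies;
- black *sweepers* $y_1,\dots,y_r$ and then black *leaders* $x_1,\dots,x_{d+1}$, each larger than all items listed before it put together.

We scale the sizes so that they add up to 1. This changes no cost and makes the capacities irrelevant. Each leader will visit many stacks of digits in order of increasing size, and after each visit all smaller leaders will start afresh.

A feasible bin $Y$ *dominates* a bin $X$ if it contains a sweeper or leader listed after all items of $X$. In that case, any item of $X$ can be *pushed* to $Y$, as follows. If the top of $Y$ has the item's color, a free tiny item of the other color first moves to $Y$. Then the item itself moves to $Y$. Both deviations are valid and improving. We check at the end that free tiny items never run out.

**Lemma V.2.** *Let $Y$ dominate a feasible bin $X$, and let $x\in X$ have only tiny items above it. A valid sequence makes $x$ free and adds at most four tiny items to $Y$. Afterwards $X$ is feasible, has one item fewer, and retains its other non-tiny items.*

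*Proof.* Extend the alternating stack $X$ by two free tiny items. Push the item immediately above $x$ to $Y$. Now $x$ is misplaced and moves to an empty bin, which makes $X$ feasible again. Finally, push the top item of $X$, which is tiny, to $Y$. ∎

**Lemma V.3.** *Let $X$ be a feasible bin with at most $2k+28$ items, all of them digits or tiny. Let $Y$ be a feasible bin containing a leader, and let all sweepers be free. Then a valid sequence dissolves $X$: it adds at most 12 tiny items to $Y$, and leaves free all other items of $X$ and all other items it uses.*

*Proof.* Set $X_0=X$, and let $X_j$ be the bin of $y_j$. For $j=1,\dots,r$, we take $X_{j-1}$ apart with the help of $X_j$, which dominates it.

While $X_{j-1}$ has at least four items, its second and third items from the top have different colors, and each has two neighbors. One of them can move directly to $X_j$. Its upper neighbor becomes misplaced and moves to an empty bin. When two or three items remain, push the second from the bottom to $X_j$. The third, if present, is now misplaced and moves to an empty bin. The bottom item is left free.

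If $X_{j-1}$ had $g$ items, then $X_j$ now has at most $g/2+2$. Since $(2k+24)/2^r<1$, the bin $X_r$ ends with at most four items. Apply Lemma V.2 to its top item until only $y_r$ remains. This takes at most three applications. ∎

We define a procedure ${\sf Run}(i)$ for $0\le i\le d$. It is called when $x_{i+1},\dots,x_{d+1}$ lie in distinct feasible bins and all items outside these bins are free. The bins of $x_{i+1},\dots,x_d$ each hold $k$ digits of each color, and that of $x_{d+1}$ holds none. Its only net effect is to add at most 16 tiny items on top of the bin of $x_{i+1}$. The procedure ${\sf Run}(0)$ does nothing.

Let $i\ge1$. For each color, at least $d(k+2)-dk=2d$ digits are free. If $t$ types of this color have at least two free copies, then $t(k+2)+(d-t)\ge2d$, so $t\ge d/(k+1)$. Fix $\lceil d/(k+1)\rceil$ such types of each color. There are
$$N=\binom{\lceil d/(k+1)\rceil}{k}^2\ge\left(\frac d{k(k+1)}\right)^{2k}$$
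ways to choose $k$ distinct black types and $k$ distinct white types among them. Before scaling, these choices have distinct integer total sizes. For each choice, in increasing order of total size, ${\sf Run}(i)$ performs four steps.

1. Stack free copies of the chosen types, alternating in color and ending with white. Such copies exist because the previous stack uses at most one copy of each type.
2. Move $x_i$ on top of this stack. This is improving: either $x_i$ is free, or the new digits outweigh its old digits together with all tiny items.
3. If $x_i$ has left a previous stack, move the item that was directly above it, if any, to an empty bin. That item is misplaced, and its departure makes the stack feasible. Dissolve the stack by Lemma V.3, taking $Y$ to be the new bin of $x_i$.
4. Call ${\sf Run}(i-1)$.

Each bin of $x_i$ thus receives at most $12+16=28$ tiny items, all above $x_i$, as the lemmas require. After the last choice, free $x_i$ by Lemma V.2 and dissolve its stack by Lemma V.3, taking $Y$ to be the bin of $x_{i+1}$. This adds at most $4+12=16$ tiny items to that bin.

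At any time, tiny items are in use only in the bins of the leaders, in one discarded stack and its remains, in at most $r$ color adjustments for sweepers, and as the two extra items of Lemma V.2. Their number is at most $28(d+2)+r+2<30(d+k+3)$. So free tiny items of both colors always exist.

During ${\sf Run}(d)$, the leader $x_1$ moves at least $N^d$ times. The game has $(2k+65)d+61k+186$ items. For large $n$, take $k=\lceil\ln n\rceil$ and the largest $d$ for which this number is at most $n$, and pad with tiny items. Then $2kd=n-O(n/\ln n)$, and
$$\ln N^d\ge2kd\,\ln\frac d{k(k+1)}=n\ln n-O(n\ln\ln n).\qquad\blacksquare$$

We conclude by showing that Theorem IV.7 does not extend to arbitrary sizes.

**Theorem V.4.** *There are black and white games with $n$ items, and initial profiles, that admit a sequence of valid best responses of length $\Omega(2^{\sqrt n/2})$ under the egalitarian cost function. Under the proportional cost function, the same holds with length $\Omega(2^{n/6})$.*

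*Proof.* We simulate a binary counter with $d$ levels. Set $s_i=4^{-i}$. Level $i$ has a black item $y_i$ of size $s_i$ and two bins, each with an alternating *base* ending in white:

- the base of $A_i$ has $4i$ items, with a black bottom item of size $1-2s_i$;
- the base of $B_i$ has $4i-2$ items, with a black bottom item of size $1-3s_i$.

The item $y_i$, followed by one white item, lies above one of the two bases. Level $i$ is *on* if this is the base of $A_i$, and *off* otherwise. There is also one free white item. All items whose sizes we have not specified are tiny, with positive sizes adding up to less than $s_d/2$. Initially all levels are off.

We first define ${\sf Reset}(i,X)$. It is called when levels $1,\dots,i$ are on, $X$ is a feasible bin of level $i+1$ with $y_{i+1}$ on top, and no other bin has a black top. If $i=0$, the free white item moves to $X$. Otherwise:

1. The white item directly below $y_i$ moves to $X$.
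2. The item $y_i$, now misplaced, moves to $B_i$. What remains in $A_i$ is again a base of the required form.
3. We call ${\sf Reset}(i-1,B_i)$.

The procedure puts a white item on $X$, turns levels $1,\dots,i$ off, and uses up the free white item.

To increment the counter, let $i$ be the lowest level that is off. Move $y_i$ to $A_i$ and call ${\sf Reset}(i-1,A_i)$. Then move the top item of $B_i$, which is white and has been misplaced since $y_i$ left, to an empty bin. We can perform $2^d-1$ increments, and every destination is feasible. It remains to check that each move is a best response.

A white item has finite cost only in an empty bin or on a black top. In the last move of an increment no bin has a black top, so an empty bin is best. In ${\sf Reset}(i,X)$ the only bin with a black top is $X$, so it suffices that moving there is improving. This is clear for $i=0$. For $i\ge1$, it follows from
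$$|X|\ge4i+3>|A_i|\qquad\text{and}\qquad\ell(X)\ge1-s_i/2>\ell(A_i).$$

The item $y_i$ fits in no bin of a higher level, where the unused space is less than $3s_{i+1}<s_i$. It does fit in the other bin of level $i$. That bin has at least $4i-2$ items and load at least $1-3s_i$, so under both cost functions it is at least as good as any bin of a lower level, the bin of a free item, or an empty bin. The move to $B_i$ is improving because $y_i$ is misplaced. The move to $A_i$ is improving because both bins hold $4i$ items beforehand and $\ell(A_i)+s_i\ge1-s_i>\ell(B_i)$.

The game has $\sum_{i\le d}8i+1=(2d+1)^2$ items, which gives the first bound. Under the proportional cost function the numbers of items play no role, so every base can be shortened to two items. This leaves $6d+1$ items and gives the second bound. For other values of $n$, add free tiny white items. ∎
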